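\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ol}{\overline}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\we}{\mathsf{e}}
\newcommand{\wn}{\mathsf{n}}
\newcommand{\wm}{\mathsf{m}}

\title{Compression with wildcards:\\
The least number of rows is NP-hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
A{\scriptsize BSTRACT}: {\footnotesize A 01g-row prescribes the number of 1-bits in each block of an arbitrary partition of the variables. Wild and Semegni write the weight-$k$ models of a Binary Decision Diagram (BDD) as disjoint 01g-rows, in time polynomial in the input and in the number of rows produced. We show that, unless P${}={}$NP, no algorithm does this in time polynomial in the input and the {\it least possible} number of rows. For BDDs of polynomial size in $n$ variables it is NP-hard to tell whether $O(n^4)$ rows suffice or $2^{\Omega(n/\log n)}$ are needed. Since $2^n$ rows always suffice, the exponent is optimal up to the logarithm. Similar gaps hold for overlapping 01g-rows, and for the whole model set when the don't-care symbol is joined by any nonempty selection of Wild's wildcards $\we,\wn,\wm,g$. The case of don't-care symbols alone remains open.}
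\end{quote}

\section{Introduction}

An enumeration algorithm with compressed output can be judged by two yardsticks. The first compares its running time with the output that it actually writes. The second compares it with the shortest output of the same format. Only the second guarantees good compression, because an algorithm can meet the first without compressing at all.

Our format is that of Wild and Semegni [WS]. The wildcard $g_tg_t\cdots g_t$ requires exactly $t$ ones in a block of positions. A {\it 01g-row} is a subset of $\{0,1\}^n$ given by constants $0,1$ and by such wildcards on disjoint blocks. Blocks need not consist of consecutive positions. For example,
$$(g_1,\ol g_1,g_1,\ol g_1)=\{1100,\ 1001,\ 0110,\ 0011\}.$$
For $M\subseteq\{0,1\}^n$ let $\opt(M)$ be the least number of pairwise disjoint 01g-rows with union $M$. For a Boolean function $\varphi$ let $\Mod(\varphi)$ be its set of models, and $\Mod(\varphi,k)$ the set of those with Hamming weight $k$.

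Given an ordered BDD $B$ of $\varphi$, the algorithm of [WS] writes $\Mod(\varphi,k)$ as some number $s$ of disjoint 01g-rows in time $O(|B|\,n\max(n,s))$. It thus meets the first yardstick. But $s$ depends heavily on the method: in one experiment of [WS] two methods give $113477$ and $964$ rows for the same set. The question left over is whether some algorithm always comes close to the optimum. We show that, under standard complexity assumptions, none does.

{\bf 1.1} Section 2 collects facts about rows over cells of four bits. The source of all hardness appears there: two 01g-rows can intersect in a set that needs exponentially many rows. Section 3 uses this to build three families of rows such that a small partition can split off any two of them.

Section 4 proves the main result (Theorem 1). Given a BDD of size $n^{O(1)}$, and with $k=n/2$, it is NP-hard to distinguish
$$\opt(\Mod(\varphi,k))=O(n^4)\qquad\mbox{from}\qquad \opt(\Mod(\varphi,k))\ge 2^{\Omega(n/\log n)}.$$
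Hence the second yardstick cannot be met in polynomial time unless P${}={}$NP. If NP has no quasi-polynomial algorithms, then even time $2^{n^{1-\varepsilon}}$ times a quasi-polynomial in the input size and the optimum is not enough (4.4). For comparison, listing the models one by one takes time $2^n$ times a polynomial. Two claims used in the proof are deferred to Section 5.

Section 6 treats two changes of format. Suppose $\Mod(\varphi)$ is to be partitioned into rows that use the don't-care symbol and any nonempty selection of the wildcards $\we,\wn,\wm,g$. Then it is NP-hard to distinguish $O(n^4)$ rows from $2^{n^{1-\varepsilon}}$ (Theorem 2). If 01g-rows may overlap, it is NP-hard to distinguish $O(n^4)$ from $2^{\Omega(n)}$ (Theorem 3). All logarithms have base 2.

{\bf 1.2} Wildcard rows have been used for the models of CNFs [W1], for simplicial complexes [W2] and for hitting sets [W3]. The $k$-models of a BDD, and of more general circuits, can also be listed one by one with small delay [ABJM]. We know of no earlier hardness result for the number of rows with these wildcards.

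Minimization is known to be hard for related formats, among them disjoint sums of products of partial functions [BCLP] and sums of pseudoproducts [B]. Umans [U] proved that the size of the smallest DNF equivalent to a given one is hard to approximate within a polynomial factor. Our gaps are almost exponential, and they hold although the input is a BDD, for which counting and equivalence are easy. In form they resemble the theorem of Atserias and M\"uller [AM] that short resolution proofs are NP-hard to find, but the proofs are different. Decision trees behave quite differently from rows. The method of Ehrenfeucht and Haussler [EH], applied to a BDD, finds a tree with $n^{O(\log s)}$ leaves in quasi-polynomial time whenever one with $s$ leaves exists.

From the literature we use Feige's version of the PCP theorem [F], superimposed codes [KS], and in Section 6 Shearer's entropy inequality [CGFS].

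\section{Rows over cells of four bits}

{\bf 2.1} Group the variables into {\it cells} of four bits. Let $U=(g_2,g_2,g_2,g_2)$ and
$$z=1001,\qquad \ol z=0110,\qquad p=1100,\qquad q=1010.$$
The values in $Z=\{z,\ol z\}$ are called {\it neutral}, and so is a string all of whose cells are neutral. Put
$$U^+=(g_1,\ol g_1,g_1,\ol g_1)=Z\cup\{1100,0011\},\qquad
U^-=(g_1,g_1,\ol g_1,\ol g_1)=Z\cup\{1010,0101\}.$$
A value in $U\setminus U^-$ is a {\it plus}, and a value in $U\setminus U^+$ is a {\it minus}.

\begin{itemize}
\item[(1)] Every 01g-row $R\subseteq U\times\cdots\times U$ is a product of 01g-rows, one for each cell. We call them the {\it factors} of $R$.
\end{itemize}

Indeed, suppose a wildcard occupies positions in two different cells. Some member of $R$ has different bits at these two positions. Swapping them gives a member of $R$ with a cell of weight 3, which is impossible.

As an example take $c$ cells. The rows $(U^+)^c$ and $(U^-)^c$ intersect in $Z^c$. Since $Z$ is not a 01g-row, (1) gives $\opt(Z^c)=2^c$.

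{\bf 2.2} For most of our arguments only the following properties matter. Section 6 will take advantage of this.

\begin{itemize}
\item[(2)] $Z\subseteq U^+\cap U^-$, \quad $U^+\cup U^-\subseteq U\subseteq\{0,1\}^4$, \quad $p\in U^+\setminus U^-$, \quad $q\in U^-\setminus U^+$.
\end{itemize}

A {\it box} is a product over the cells in which each factor is $U$, $U^+$, $U^-$ or a single value of $U$. Boxes are 01g-rows, and they are the only rows that our upper bounds use.

\begin{itemize}
\item[(3)] If at most five pairwise disjoint boxes are removed from a box on $c$ cells that contains them, the rest is a disjoint union of $O(c)$ boxes.
\end{itemize}

If one box $R'$ is removed, classify the remaining strings by the first cell in which they leave the factor of $R'$, and by their value in that cell. This gives at most $16c$ boxes. In general, any two of the removed boxes have disjoint factors in some cell. Fix the values of these at most ten cells in all possible ways. Each of the resulting $O(1)$ boxes meets at most one removed box, and meets it in a box. This proves (3).

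{\bf 2.3} An {\it interval row} is given by a partition of the positions into blocks, with a lower and an upper bound on the weight of each block. All rows in this article are interval rows. Part (i) below says that a row which is indifferent between $z$ and $\ol z$ must also admit $p$ or $q$.

{\bf Lemma 1:} {\it Let $R$ be an interval row and $w\in R$.

(i) Let $J$ be a set of cells. Suppose $R$ contains every string obtained from $w$ by giving neutral values to the cells in $J$. Then there are $v_c\in\{p,q\}$, for $c\in J$, such that $R$ contains every string obtained from $w$ by giving each $c\in J$ a value in $Z\cup\{v_c\}$.

(ii) Suppose $w$ has the value $z$ in two cells $c\ne d$, and that changing either one of them to $\ol z$ gives a member of $R$. Then some member of $R$ differs from $w$ in both $c$ and $d$, and in no other cell.}

{\it Proof.} (i) Fix $c\in J$ and number its positions $1,2,3,4$. The blocks cut these positions into disjoint pieces. On a subset of $\{1,2,3,4\}$ the weight of $p$ lies between the weights of $z$ and $\ol z$, ends included, unless the subset is $\{1,2\}$ or $\{3,4\}$. For $q$ the only exceptions are $\{1,3\}$ and $\{2,4\}$. Each exception for $p$ overlaps each exception for $q$. So we can pick $v_c\in\{p,q\}$ for which no piece is an exception.

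Now give each $c\in J$ a value in $Z\cup\{v_c\}$, and consider one block. Its weight lies between its least and its greatest weight over the neutral fillings of $J$. Hence it obeys its two bounds.

(ii) Suppose that in one of the two cells, say $c$, a 1-bit and a 0-bit of $z$ belong to the same block. Change $d$ to $\ol z$ and then swap these two bits. The swap alters no block weight, so the result is in $R$.

Otherwise let $D$ be the block of the first position of $c$, and $D'$ the block of the second position of $d$. Changing $c$ to $\ol z$ lowers the weight of $D$, so in $w$ this weight is above its lower bound. Likewise the weight of $D'$ is below its upper bound. Flipping just these two bits of $w$ therefore gives a member of $R$, whether or not $D=D'$. $\square$

\section{Three families, any two of which can be split off}

{\bf 3.1} Fix an integer $\ell\ge1$. A {\it track} is a sequence of $\ell$ cells, and its $j$-th cell is said to be at {\it level} $j$. For $t\in\{1,2,3\}$ and $1\le j\le \ell$, Table 1 defines a box $T_{t,j}$ on two tracks.

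\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
 & \multicolumn{2}{c|}{level $j$} & \multicolumn{2}{c|}{every other level}\\
 & track 1 & track 2 & track 1 & track 2\\ \hline
$T_{1,j}$ & $p$ & $z$ & $U^-$ & $U^-$\\
$T_{2,j}$ & $z$ & $p$ & $U^+$ & $U^-$\\
$T_{3,j}$ & $q$ & $q$ & $U^-$ & $U^+$\\ \hline
\end{tabular}

{\sl Table 1: The three families of boxes}
\end{center}

\begin{itemize}
\item[(4)] The $3\ell$ boxes $T_{t,j}$ are pairwise disjoint.
\end{itemize}

Only the first family has a plus on track 1. The third has a minus on track 1 and the second has none. Within the three families, $j$ is the level of the only plus on track 1, the only plus on track 2, and the only minus on track 2, respectively. This proves (4).

{\bf 3.2} Suppose all factors of a box along some track equal $U$. To {\it split it by the first plus} of that track is to classify its strings by the level and value of the first plus. This gives $O(\ell)$ boxes, one of which collects the strings without a plus. Splitting by the first minus is analogous, and the levels may be scanned in any order.

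{\bf Lemma 2:} {\it For each $\kappa\in\{1,2,3\}$ the set $U^\ell\times U^\ell$ has a partition into $O(\ell^2)$ boxes, among which are all $T_{t,j}$ with $t\ne\kappa$.}

{\it Proof.} By (3) it suffices to find a partition into $O(\ell^2)$ boxes such that these $2\ell$ sets $T_{t,j}$ are contained in $2\ell$ different ones.

{\it Case $\kappa=3$:} Split by the first plus of track 2. This isolates each $T_{2,j}$. The box without a plus on track 2 contains all $T_{1,j}$. Split it by the first plus of track 1.

{\it Case $\kappa=2$:} Split by the first plus of track 1. This isolates each $T_{1,j}$. The box without a plus on track 1 contains all $T_{3,j}$. Split it by the first minus of track 2.

{\it Case $\kappa=1$:} The box $(U^+)^\ell\times U^\ell$ contains all $T_{2,j}$. Split it by the first plus of track 2. The remaining strings are those with a minus on track 1. Classify them by the first minus of track 2, and then by the first minus of track 1. If the former is at level $j$, let the scan of track 1 begin at level $j$. This gives $O(\ell^2)$ boxes, and $T_{3,j}$ lies in the one where both scans stop at level $j$ with the value $q$. $\square$

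On the other hand, let a row be indifferent to the neutral values at some level $j$. By Lemma 1(i) it admits $p$ on track 1, or $p$ on track 2, or $q$ on both. These are the three lines of Table 1. So a row that contains many neutral strings can avoid two of the families, but not all three. The next section turns this forced choice into a reduction.

\section{The least number of rows for $\Mod(\varphi,k)$}

{\bf 4.1} A {\it typed graph} is a bipartite graph with sides $X,Y$, with $N$ vertices and with maximum degree at most 5. Each vertex $a$ has a {\it type} $\tau(a)\in\{1,2,3\}$ and a nonempty {\it list} $L(a)\subseteq\{1,2,3\}$, which contains the types of all its neighbours.

A {\it choice} on a set of vertices gives each of its members $a$ a value $\kappa(a)\in L(a)$. Then $a$ {\it points to} a neighbour $b$ if $\kappa(a)=\tau(b)$. The choice is {\it valid} if no two vertices of the set point to each other. The proofs of the next two claims are given in Section 5.

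\begin{itemize}
\item[(5)] For some constant $\gamma>0$ it is NP-hard to distinguish {\it good} typed graphs, which have a valid choice on all vertices, from {\it bad} ones, in which every valid choice omits at least $\gamma N$ vertices.

\item[(6)] In polynomial time one finds a number $r=O(\log N)$, and distinct nonempty {\it codes} $c(b)\subseteq\{1,\dots,r-1\}$ for all vertices $b$, with the following property. Let $C(a)$ be the union of the codes of the neighbours of $a$. If $a,b$ are on opposite sides and not adjacent, then $c(b)\not\subseteq C(a)$.
\end{itemize}

{\bf 4.2} From a typed graph and an integer $\ell$ we now build a set $M$. A {\it half} consists of $r+2$ tracks with values in $U$: two {\it type tracks}, and {\it code tracks} numbered $1,\dots,r$. Our strings are pairs of halves. They have length $n=8(r+2)\ell$ and weight $n/2$.

The {\it column} $\col(b)$ of a vertex $b$ assigns one value to each track. On the type tracks it is $(p,z)$, $(z,p)$ or $(q,q)$, according as $\tau(b)$ is $1$, $2$ or $3$. On code track $h$ it is $p$ if $h\in c(b)$, and $z$ otherwise. In particular every column has $z$ on code track $r$. We need two kinds of sets of halves.

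\begin{itemize}
\item $P_{b,j}$ consists of the halves whose type tracks lie in $T_{\tau(b),j}$ and whose level $j$ equals $\col(b)$. These sets are boxes. They are pairwise disjoint, by (4) and because the codes are distinct.
\item $W_a$ consists of the halves that meet two conditions. The type tracks lie in no $T_{t,j}$ with $t\notin L(a)$. Code track $h$ lies in $(U^+)^\ell$ if $h\in C(a)$, and in $(U^-)^\ell$ otherwise.
\end{itemize}

For $a\in X$, $b\in Y$ and $1\le i,j\le\ell$ put

(7)\qquad $Q_{a,i}=P_{a,i}\times W_a,\qquad Q_{b,j}=W_b\times P_{b,j},\qquad M=\displaystyle\bigcup_{a,i}Q_{a,i}\ \cup\ \bigcup_{b,j}Q_{b,j}.$

\begin{itemize}
\item[(8)] The sets $Q_{a,i}$ $(a\in X)$ are pairwise disjoint, and so are the sets $Q_{b,j}$ $(b\in Y)$. The overlap $Q_{a,i}\cap Q_{b,j}$ is a box if $a,b$ are adjacent, and is empty otherwise.
\end{itemize}

The first statement holds because the sets $P$ are disjoint. The overlap equals $(P_{a,i}\cap W_b)\times(W_a\cap P_{b,j})$. If $a,b$ are adjacent, then $\tau(b)\in L(a)$ and $c(b)\subseteq C(a)$. So $W_a\cap P_{b,j}$ arises from $P_{b,j}$ by shrinking factors $U$ to $U^+$ or $U^-$, and the same goes for the other half. If $a,b$ are not adjacent, take $h\in c(b)\setminus C(a)$. On code track $h$ the set $P_{b,j}$ requires a $p$, which $W_a$ forbids. This proves (8).

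The idea is that in a partition of $M$ one of the two sides must give up each overlap. By Section 3 a vertex can cheaply give up its overlaps with two types of neighbours, and must keep the third.

{\bf 4.3 Theorem 1:} {\it There is a constant $c>0$ for which the following is NP-hard. Given a BDD of size $n^{O(1)}$ of a function $\varphi$ in $n$ variables, all of whose models have weight $k=n/2$, distinguish
$$\opt(\Mod(\varphi,k))=O(n^4)\qquad\mbox{from}\qquad \opt(\Mod(\varphi,k))\ge 2^{cn/\log n}.$$}

{\it Proof.} We show for every $\ell$:

\begin{itemize}
\item[(a)] A BDD with model set $M$ can be built in time polynomial in $N$ and $\ell$.
\item[(b)] If the graph is good, then $M$ is a disjoint union of $O(N\ell^2n)$ boxes.
\item[(c)] If the graph is bad, then $\opt(M)\ge2^{\gamma\ell}$.
\end{itemize}

For $\ell=N$ we have $N\le n=O(N\log N)$, so the Theorem then follows from (5).

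{\it Part (a).} Read the halves one after the other, and reject at any cell outside $U$. In each half first read the type tracks level by level, remembering the pairs $(t,j)$ for which $T_{t,j}$ is still possible. For fixed $t$ the possible levels $j$ are none, or a single one, or all unread ones. So there are at most $(\ell+2)^3$ states after each level. By (4) at most one pair $(t,j)$ survives.

Then read the code tracks. For each of them remember whether it holds a plus, whether it holds a minus, and its value at level $j$ if a pair survived. These data determine which of the sets $P$ and $W$ contain the half. The resulting BDD has width $\ell^{O(1)}2^{O(r)}$, which is polynomial since $r=O(\log N)$.

{\it Part (b).} Let $\kappa$ be a valid choice on all vertices. Assign each edge $ab$ to one endpoint that does not point to the other. For all $i,j$ remove the overlap $Q_{a,i}\cap Q_{b,j}$ from the set that belongs to this endpoint. By (8) the remainders form a partition of $M$.

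Consider the remainder of $Q_{a,i}$ with $a\in X$; the other side is symmetric. Apply Lemma 2, with $\kappa(a)$, to the type tracks of the second half. Since $\kappa(a)\in L(a)$, the sets $T_{t,j}$ that $W_a$ excludes are boxes of this partition. Dropping them, we obtain a partition of $Q_{a,i}$ into $O(\ell^2)$ boxes.

If the overlap with $Q_{b,j}$ is to be removed, then $\tau(b)\ne\kappa(a)$. So this overlap lies in the one box that comes from $T_{\tau(b),j}$. At most $2\ell$ boxes are affected, and each loses at most five disjoint boxes. By (3) the remainder of $Q_{a,i}$ consists of $O(\ell^2+\ell n)=O(\ell n)$ boxes. There are $N\ell$ remainders, which gives (b).

{\it Part (c).} Fix a partition of $M$ into $s$ rows. Let $x,y$ be neutral halves and let $i,j$ be levels. Write $x[a,i]$ for $x$ with level $i$ overwritten by $\col(a)$, and define $y[b,j]$ likewise. Then $x[a,i]\in P_{a,i}$ and $y[b,j]\in P_{b,j}$, and neutral halves lie in every set $W$. Hence for $a\in X$ and $b\in Y$ there are unique rows of the partition with
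$$(x[a,i],\,y)\in R_a,\qquad (x,\,y[b,j])\in R_b.$$
Call $a\in X$ {\it open} if $R_a$ contains $(x[a,i],y')$ for every neutral $y'$ that agrees with $y$ outside level $j$. Symmetrically, call $b\in Y$ open if $R_b$ contains $(x',y[b,j])$ for every neutral $x'$ that agrees with $x$ outside level $i$. All other vertices are {\it closed}.

\begin{itemize}
\item[(9)] For all $x,y,i,j$ there is a valid choice on the open vertices.
\end{itemize}

Let $a\in X$ be open. Apply Lemma 1(i) to $R_a$ and the cells at level $j$ of the second half. This attaches a value $p$ or $q$ to each track. Put $\kappa(a)=1$ if the first type track gets $p$. Otherwise put $\kappa(a)=2$ if the second gets $p$, and $\kappa(a)=3$ if both get $q$.

By (7), if $(x[a,i],y')\in M$ and $y'$ lies in no set $P$, then $y'\in W_a$. We use this twice.

\begin{itemize}
\item Let $y'$ be $y$ with the two type cells at level $j$ set as in $T_{\kappa(a),j}$. Then $(x[a,i],y')\in R_a$. The code tracks of $y'$ are neutral and all codes are nonempty, so $y'$ lies in no $P$. Hence $y'\in W_a$, which gives $\kappa(a)\in L(a)$.
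\item Let $h\in C(a)$, and let $y'$ be $y$ with the attached value written at level $j$ of code track $h$. Again $(x[a,i],y')\in R_a$. The type tracks of $y'$ are neutral, so $y'$ lies in no $P$. Hence $y'\in W_a$. Since $q\notin U^+$, the attached value is $p$.
\end{itemize}

It follows that whenever $a$ points to $b$, the row $R_a$ contains
$$w=(x[a,i],\,y[b,j]).$$
It also contains the string obtained from $w$ by changing the $z$ of $\col(b)$ on code track $r$ to $\ol z$. Define $\kappa$ on the open vertices of $Y$ in the same way, with the halves exchanged.

Suppose that open vertices $a\in X$ and $b\in Y$ point to each other. Then $w\in R_a\cap R_b$, so $R_a=R_b$ because the rows are disjoint. Lemma 1(ii) now applies to this row and to the cells of the two columns on code track $r$. It gives a member $w'$ of the row that has $z$ in neither of these cells and agrees with $w$ elsewhere. By (4), the type tracks of the first half of $w'$ rule out every set $P$ except those of level $i$. But these all require $z$ at level $i$ of code track $r$. So the first half lies in no $P$, and for the same reason neither does the second. Thus $w'\notin M$. This contradiction proves (9).

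Now draw $x,y,i,j$ uniformly and independently.

\begin{itemize}
\item[(10)] Each vertex is closed with probability at most $(\log s)/\ell$.
\end{itemize}

By symmetry take $a\in X$, and fix $x$ and $i$. By (1) each row $R$ of the partition has factors. Let $\beta(R)$ count the levels of the second half at which some factor does not contain $Z$. Given $y$, the vertex $a$ is closed for exactly $\beta(R_a)$ values of $j$. The probability $\mu_R$ that $R_a=R$ is at most $2^{-\beta(R)}$. Hence the mean of $\beta(R_a)$ is at most $\sum_R\mu_R\log(1/\mu_R)\le\log s$. This proves (10).

If the graph is bad, then by (9) at least $\gamma N$ vertices are always closed. So (10) gives $\gamma\le(\log s)/\ell$, which is (c). $\square$

{\bf 4.4} We turn to algorithms that have to write the rows down.

{\bf Corollary:} {\it Consider algorithms which, given a BDD $B$ of $\varphi$ in $n$ variables and a number $k$, list disjoint 01g-rows with union $\Mod(\varphi,k)$. Put $I=|B|+n+\opt(\Mod(\varphi,k))$.

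(i) If such an algorithm runs in time $I^{O(1)}$, then {\rm P${}={}$NP}.

(ii) If such an algorithm runs in time $2^{n^{1-\varepsilon}}\cdot2^{(\log I)^c}$ for some constants $0<\varepsilon<1$ and $c$, then every problem in {\rm NP} can be solved in quasi-polynomial time.}

{\it Proof.} For (i) take $\ell=N$. For (ii) take $\ell=\lceil(\log N)^d\rceil$ with a constant $d>\max(c,1/\varepsilon)$. In both cases good graphs give $I=N^{O(1)}$. On good graphs the algorithm therefore stops within $T$ steps, where $T=N^{O(1)}$ in case (i), and
$$\log T=O\big((\ell\log N)^{1-\varepsilon}+(\log N)^c\big)=o(\ell)$$
in case (ii). On bad graphs it must write at least $2^{\gamma\ell}$ rows, and this exceeds $T$ for large $N$. So running it for $T$ steps solves the problem in (5). $\square$

The lower bound (c) holds for a wider format than stated. The 01g-rows are the base families of partition matroids, and (c) remains true for base families of {\it arbitrary} matroids. Indeed, if all bases meet each cell in two elements, then the cells are separators, so the family is a product over the cells as in (1). A factor that contains $Z$ contains $p$ or $q$ by basis exchange. Both parts of Lemma 1 follow, and the proof of (c) uses nothing else about rows.

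\section{How to obtain the graphs and the codes}

{\bf 5.1} A {\it 3CNF-5 formula} is a CNF in which each clause has three distinct variables and each variable occurs in exactly five clauses. We use the following result [F, Proposition 2.1.2].

\begin{itemize}
\item[(11)] For some constant $\eta>0$ it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment falsifies at least a fraction $\eta$ of the clauses.
\end{itemize}

{\it Proof of (5).} Take such a formula with $f$ clauses. Each clause $K$ becomes a vertex of type 3 with list $\{1,2,3\}$. Each variable $v$ becomes a vertex of type 3 with list $\{1,2\}$. Suppose $v$ is the $t$-th variable of $K$. Put $\sigma=1$ if this occurrence is positive and $\sigma=2$ if it is negative. Join $K$ to $v$ by a new path $K,u_1,u_2,u_3,u_4,v$ with
$$\tau(u_1)=t,\qquad \tau(u_2)=3-\sigma,\qquad \tau(u_3)\in\{1,2\}\setminus\{t\},\qquad \tau(u_4)=\sigma.$$
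The two neighbours of each $u_i$ have different types, and these two types form its list. The graph is bipartite, has maximum degree 5, and has $N\le14f$ vertices.

Under any choice a clause or an inner vertex points to exactly one neighbour. Read $\kappa(v)=2$ as ``$v$ is true'' and $\kappa(v)=1$ as ``$v$ is false''. Then $v$ points exactly to the paths of its false literals.

Given a satisfying assignment, let each clause point to the path of one true literal. On this path let the inner vertices point towards the variable. On all other paths let them point towards the clause. This choice is valid.

Conversely, take a valid choice on some set of vertices. It defines an assignment, with omitted variables set arbitrarily. Suppose that no vertex on the three paths of a clause $K$, ends included, is omitted. Then $K$ points to some $u_1$. Validity forces $u_1$ to point to $u_2$, and so on until $u_4$ points to $v$. So $v$ does not point to $u_4$, and $K$ is satisfied. Each vertex lies on the paths of at most five clauses. In the second case of (11), therefore, at least $\eta f/5$ vertices are omitted. Thus $\gamma=\eta/70$ will do. $\square$

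{\bf 5.2} The codes come from the usual greedy construction of superimposed codes.

{\it Proof of (6).} A {\it demand} is a pair $(b,S)$ with $b\notin S$, where $S$ is empty, or a single vertex, or the neighbourhood of a vertex. There are $O(N^2)$ demands. A set $A$ of vertices {\it meets} $(b,S)$ if $b\in A$ and $A\cap S=\emptyset$. Since $|S|\le5$, a uniformly random $A$ does so with probability at least $1/64$.

By the method of conditional expectations one finds in polynomial time a set that meets at least $1/64$ of the demands not yet met. Repeating this, we meet all demands with sets $A_1,\dots,A_{r-1}$, where $r=O(\log N)$. Put $c(b)=\{h: b\in A_h\}$. The three kinds of demands ensure that the codes are nonempty, that they are distinct, and that $c(b)\not\subseteq C(a)$ for non-adjacent $a,b$. $\square$

\section{Other wildcards, and overlapping rows}

{\bf 6.1} For the whole model set Wild uses the don't-care symbol $2$ and further wildcards [W1, W2]. A block $\we\cdots\we$ requires at least one 1, a block $\wn\cdots\wn$ at least one 0, and a block $\wm\cdots\wm$ both. For $\Gamma\subseteq\{\we,\wn,\wm,g\}$, a {\it $\Gamma$-row} consists of symbols $0,1,2$ and of wildcards from $\Gamma$ on disjoint blocks. Here $g$ stands for all the $g_t$.

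{\bf Theorem 2:} {\it Fix a nonempty $\Gamma\subseteq\{\we,\wn,\wm,g\}$ and $\varepsilon>0$. Given a BDD of size $n^{O(1)}$ of a function $\varphi$ in $n$ variables, it is NP-hard to tell whether $\Mod(\varphi)$ is a disjoint union of $O(n^4)$ $\Gamma$-rows or needs at least $2^{n^{1-\varepsilon}}$ of them.}

{\it Proof.} If all members of a $\Gamma$-row have the same weight, then each block has only one possible weight, so the row is a 01g-row. Hence Theorem 1 settles the case $g\in\Gamma$.

Otherwise pick $\omega\in\Gamma$ and redefine
$$U=(2,2,2,2),\qquad U^+=(\omega,\ol\omega,\omega,\ol\omega),\qquad U^-=(\omega,\omega,\ol\omega,\ol\omega),$$
where the bar marks a second block of the same kind. Then (2) holds, and boxes are $\Gamma$-rows. Define $M$ by (7). The proofs of (3), (4), (8), Lemma 2, (a) and (b) used only (2). The proof of (9) used only (2) and Lemma 1. All of these therefore remain valid. But (1) fails, and we replace (10) by:

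\begin{itemize}
\item[(12)] Each vertex is closed with probability $O\big(2^r(1+\log s)(\log n)/\ell\big)$.
\end{itemize}

To prove this, take $a\in X$ and fix $x,i$. Regard a neutral half $y$ as a bitstring with one bit per cell. Fix a row $R$ such that $R_a=R$ has probability $\mu>0$, and let $y$ be uniform subject to this event. The event is described by a CNF in the bits of $y$, in which each constant and each wildcard contributes at most two clauses. Discard the clauses that are always true. At most $n$ clauses remain, and each bit occurs in at most eight of them.

For a clause $K$ on $t$ bits let $\delta_K=t-H(y_K)$, where $H(y_K)$ is the entropy of these bits. One of their $2^t$ values is excluded, so $\delta_K\ge2^{-t}$. Shearer's inequality [CGFS] says that $\sum_S H(y_S)\ge 8H(y)$ whenever the sets $S$ cover each bit eight times. We apply it as in [GLSS], padding the clauses with singletons until each bit is covered exactly eight times. This gives
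$$\sum_K\delta_K\le8\log(1/\mu).$$

Let $A_K$ be the event that all true literals of $K$ lie in a single level. If $a$ is closed for the level $j$, then some clause has all its true literals in level $j$. Each clause has a true literal, so it accounts for at most one $j$. The number of such levels is therefore at most the number of events $A_K$ that occur.

For uniform bits, $A_K$ has probability $u\le t\,2^{r+2}\,2^{-t}$. Gibbs' inequality gives $\mathbb{E}F(y_K)\le\delta_K+\log\mathbb{E}_{\rm unif}\,2^F$ for every function $F$. Taking for $F$ the indicator of $A_K$, we get
$$\Pr[A_K]\le\delta_K+\log(1+u)\le\delta_K+2^{r+3}\,t\,2^{-t}.$$
If $t\le2\log n$, then $t2^{-t}\le2\delta_K\log n$. Otherwise $t2^{-t}\le1/n$. Hence
$$\sum_K\Pr[A_K]=O\big(2^r(1+\log(1/\mu))\log n\big).$$
Averaged over $R$, the quantity $\log(1/\mu)$ is at most $\log s$. This proves (12).

For a bad graph, (9) and (12) give $1+\log s\ge\ell/(N^{O(1)}\log n)$, with an absolute constant in the exponent. Take $\ell=N^d$ with a large constant $d$. Since $n=O(\ell\log N)$, we obtain $\log s\ge n^{1-\varepsilon}$ for large $N$. For a good graph, (b) gives $O(n^4)$ rows. $\square$

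{\bf 6.2} We return to 01g-rows and to the sets $U,U^+,U^-$ of 2.1. By Lemma 2 each set $Q$ in (7) is a union of $O(\ell^2)$ rows, whether the graph is good or bad. So the hardness in Theorem 1 lies entirely in making the rows disjoint. If overlaps are allowed, a different and simpler reduction applies.

{\bf Theorem 3:} {\it Given a BDD of size $n^{O(1)}$ of a function $\varphi$ in $n$ variables, and $k=n/2$, it is NP-hard to tell whether $\Mod(\varphi,k)$ is a union of $O(n^4)$ possibly overlapping 01g-rows or needs $2^{\Omega(n)}$ of them.}

{\it Proof.} Take a formula as in (11) with $\nu$ variables. For each variable $v$ replace the literal $\neg v$ by a new variable $v'$, and add the clauses $v\vee v'$ and $\neg v\vee\neg v'$. Now each clause is all positive or all negative. Take one cell for each of the $2\nu$ variables, so that $n=8\nu$. Read a plus as true and a minus as false.

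Call a string in $U^{2\nu}$ {\it forbidden} if its non-neutral cells are exactly the variables of some clause, and falsify that clause. Such a string has two or three non-neutral cells, all of one sign. Let $\Mod(\varphi)$ consist of all other strings in $U^{2\nu}$. A BDD only needs to remember up to three non-neutral cells, so it has polynomial size.

Suppose the formula is satisfiable. Give true variables the factor $U^+$ and false ones $U^-$. This row contains all neutral strings and no forbidden one. Now let $w$ be a model that is not neutral.
\begin{itemize}
\item If $w$ has four non-neutral cells, or two of opposite signs, fix these and put $U$ elsewhere.
\item Otherwise $w$ has one to three non-neutral cells, all of one sign, say plus. Fix these and put $U^-$ elsewhere. Each member of this row has both signs or has the same non-neutral cells as $w$.
\end{itemize}
In both cases the row contains $w$ and no forbidden string. Only $O(n^4)$ rows arise in this way.

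Suppose instead that the second case of (11) holds. Let $R\subseteq\Mod(\varphi)$ be a row that contains a neutral string, and let $J$ be the set of cells whose factors contain $Z$. Lemma 1(i) gives each variable in $J$ a truth value. These values satisfy every clause whose variables are all in $J$, since otherwise $R$ would contain a forbidden string. Hence they satisfy each original clause whose three variables $v$ all have $v,v'\in J$.

There are $5\nu/3$ original clauses, and each cell outside $J$ affects at most five. So at least $\eta\nu/3$ cells are outside $J$. By (1) the row $R$ contains at most a fraction $2^{-\eta\nu/3}$ of the neutral strings. At least $2^{\eta n/24}$ rows are therefore needed. $\square$

{\bf 6.3} All three theorems rest on the interleaved blocks of $U^+$ and $U^-$, whose intersection is not a row. Our method says nothing about formats that are closed under intersection. Two such formats are plain 012-rows, and 01g-rows whose blocks consist of consecutive positions, which is the kind produced by the main algorithm of [WS]. We do not know whether the optimum within these formats can be approached from a BDD with quasi-polynomial overhead.

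\section*{References}
\begin{enumerate}
\item[{[ABJM]}] A. Amarilli, P. Bourhis, L. Jachiet, S. Mengel, A circuit-based approach to efficient enumeration, ICALP 2017.
\item[{[AM]}] A. Atserias, M. M\"uller, Automating resolution is NP-hard, J. ACM 67 (2020), Article 31.
\item[{[BCLP]}] A. Bernasconi, V. Ciriani, F. Luccio, L. Pagli, Compact DSOP and partial DSOP forms, arXiv:1204.5306.
\item[{[B]}] D. Buchfuhrer, The complexity of SPP formula minimization, ISAAC 2008.
\item[{[CGFS]}] F.R.K. Chung, R.L. Graham, P. Frankl, J.B. Shearer, Some intersection theorems for ordered sets and graphs, J. Combin. Theory Ser. A 43 (1986) 23--37.
\item[{[EH]}] A. Ehrenfeucht, D. Haussler, Learning decision trees from random examples, Information and Computation 82 (1989) 231--246.
\item[{[F]}] U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998) 634--652.
\item[{[GLSS]}] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan, A tail bound for read-$k$ families of functions, Random Structures and Algorithms 47 (2015) 99--108.
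\item[{[KS]}] W.H. Kautz, R.C. Singleton, Nonrandom binary superimposed codes, IEEE Trans. Inform. Theory 10 (1964) 363--377.
\item[{[U]}] C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, FOCS 1999.
\item[{[W1]}] M. Wild, ALLSAT compressed with wildcards: An invitation for C-programmers, arXiv:1712.00751.
\item[{[W2]}] M. Wild, Compression with wildcards: Abstract simplicial complexes, Quaestiones Mathematicae 46 (2023) 1151--1173.
\item[{[W3]}] M. Wild, Compression with wildcards: All exact, or all minimal hitting sets, arXiv:2008.08996.
\item[{[WS]}] M. Wild, Y. Semegni, Compression with wildcards: All $k$-models of a Binary Decision Diagram, arXiv:1703.08511.
\end{enumerate}

\end{document}
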